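# Exact Solution of the Random Transshipment Problem on the Complete Graph

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Each of $n$ sites has a surplus or a shortage of one commodity, and moving a unit between sites $i$ and $j$ costs $c_{ij}$. The transshipment problem asks for the cheapest way to cancel the surpluses against the shortages. We solve it in distribution when the $c_{ij}$ are independent exponentials of mean 1, for every $n$ and every real supply vector $b$ of sum zero. The expected cost is $\frac14\sum_{k=1}^{n-1}\left(\frac1k+\frac1{n-k}\right)^2\mathbb E|b(S_k)|$, where $b(S_k)$ is the net supply of $k$ random sites. If no nonempty proper set of sites is balanced, the sorted dual potentials have the independent exponential increments that Nair, Prabhakar and Sharma found in the assignment problem. The order of the potentials is then generated by $n-1$ comparisons along a random cyclic arrangement of the sites. We deduce that the cost of matching half of the sites to the other half along shortest paths tends to $\pi/4+\frac12\log 2$. We also obtain the exact expected number of parametric simplex pivots along a generic segment of supply vectors, and a central limit theorem for uniformly bounded supplies with total mass of order $n$.

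## 1. INTRODUCTION

Give the edges of the complete graph on $V=\{1,\dots,n\}$ independent exponential lengths $c_{ij}=c_{ji}$ of mean 1. A *supply vector* is a vector $b\in\mathbb R^n$ with $\sum_i b_i=0$. A *flow* with supply $b$ is an array $x_{ij}=-x_{ji}$ such that $\sum_j x_{ij}=b_i$ for all $i$. By linear programming duality, the least cost of a flow is

$$W(b)=\min_x\sum_{i<j}c_{ij}|x_{ij}|=\max\Big\{\sum_i b_iu_i:\ |u_i-u_j|\le c_{ij}\text{ for all }i\ne j\Big\}.\tag{1.1}$$

Thus $W(b)$ is the Wasserstein distance between the positive and negative parts of $b$ in the random shortest-path metric.

For the random assignment problem, Parisi's formula $\sum_{k\le n}k^{-2}$ gives the mean cost exactly. That formula and its extensions concern discrete units of mass, and their proofs add one unit at a time. We show that (1.1) is exactly solvable for arbitrary real masses. In particular,

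$$\mathbb E\,W(b)=\frac14\sum_{k=1}^{n-1}\Big(\frac1k+\frac1{n-k}\Big)^2\,\mathbb E\,|b(S_k)|,\tag{1.2}$$

where $S_k$ is a uniformly random $k$-subset of $V$ and $b(S)=\sum_{i\in S}b_i$.

For generic $b$, meaning that no nonempty proper subset has sum zero, we determine the joint law of the optimal flow and the optimal dual vector. This gives the law of $W(b)$ for every $b$. We then prove that $W(b)$ has Gaussian fluctuations of order $n^{-1/2}$ when the $b_i$ are uniformly bounded and $\sum_i|b_i|$ is of order $n$.

### 1.1. Background and Related Work

Aldous [1] proved that the mean cost of the random assignment problem tends to $\zeta(2)$. The finite formulas conjectured by Parisi [19] and by Coppersmith and Sorkin [6] were proved by Linusson and Wästlund [15] and by Nair, Prabhakar and Sharma [18]. Wästlund extended them to integer vertex capacities with parallel unit edges [22], and gave a recursion for the moment generating function of the assignment cost [23]. Mordant [17] recently proved a central limit theorem for the assignment problem.

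Our starting point is Theorem 2.4 of [18]. Delete each column in turn from an $(n-1)\times n$ exponential matrix, solve the $n$ resulting assignment problems, and sort their costs. The increments are independent exponentials of rates $k(n-k)$. The sorted distances from one vertex of the complete graph have the same increments [7, 12], a parallel explored by Wästlund [21]. Up to sign, those distances solve the dual in (1.1) when there is a single source. We show that the same law holds for every generic $b$.

For a single source, $\mathbb EW(b)$ follows from the mean distance $H_{n-1}/(n-1)$ of Davis and Prieditis [7]. Aldous and Bhamidi [2] studied edge flows in this network when every pair of vertices exchanges a prescribed amount. Bringmann, Engels, Manthey and Rao [3] analyzed heuristics for optimization problems in its metric. We know of no earlier exact formula, limiting constant or limit law for (1.1) with many sources and many sinks.

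Several ingredients are borrowed. Conditioning on the optimal basis goes back to Karp [13] and to Dyer, Frieze and McDiarmid [9]. Mordant [17] changes variables from costs to dual potentials, and the density in our Lemma 5.1 appears there, without the tree indicator, as an approximating law. The factorization of words in Section 4 belongs to the fluctuation theory of Sparre Andersen and Spitzer [11, 20]. The closest relative of our count of trees is Kochetkov's count of weighted bicolored plane trees [14], which is also independent of generic vertex weights. Lu and Song [16] proved it bijectively using partial sums. Lemma 6.3 is a quantitative analogue of Aldous's asymptotic essential uniqueness [1].

Section 2 states the results and derives two corollaries. Section 3 outlines the proofs, Section 4 contains the combinatorics, and Section 5 proves the exact formulas. Section 6 treats fluctuations.

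### 1.2. Conventions

1. Always $n\ge2$. We write $H_m=\sum_{k\le m}1/k$ and $S^c=V\setminus S$. The law $\exp(\lambda)$ is exponential with rate $\lambda$.
2. A supply vector is *generic* if $b(S)\neq0$ for all $S\ne\emptyset,V$. The connected components of the set of generic vectors are *chambers*.
3. A *ranking* is a bijection $\rho:V\to\{1,\dots,n\}$.
4. Each edge has a fixed reference direction, so a flow is a vector $(x_e)$ indexed by edges. The norm $\|\cdot\|$ is Euclidean.
5. The letters $K$ and $K_\delta$ denote constants that may change from line to line. The first is absolute and the second depends only on $\delta$.

## 2. PRELIMINARIES

Let $b$ be generic. Each spanning tree $T$ supports exactly one flow with supply $b$: an edge that separates $S$ from $S^c$, where $b(S)>0$, carries $b(S)$ out of $S$. Orient $T$ along this flow. Define $u$, up to an additive constant, by $u_i-u_j=c_{ij}$ on every arc $i\to j$ of $T$. By complementary slackness, the flow on $T$ is optimal if and only if $|u_i-u_j|\le c_{ij}$ on all other edges.

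Some tree flow is always optimal, and almost surely distinct tree flows have distinct costs. Hence there is a unique optimal tree $\mathcal T$, with *potentials* $u$. The optimality criterion involves $b$ only through the orientation. So $\mathcal T$ and $u$ are constant on each chamber, and $W(b)=b\cdot u$ on its closure.

**Definition 2.1 (Increments and ranking).** Let $U_1<\dots<U_n$ be the sorted potentials. The *increments* are $G_k=U_{k+1}-U_k$, and the *optimal ranking* $\rho^*$ is defined by $u_i=U_{\rho^*(i)}$. A tree *descends* along a ranking $\rho$ if $\rho(i)>\rho(j)$ on each of its arcs $i\to j$. Let $N_b(\rho)$ be the number of spanning trees that descend along $\rho$.

Summation by parts gives

$$W(b)=\sum_{k=1}^{n-1}G_k\;b\big(\{i:\rho^*(i)>k\}\big).\tag{2.1}$$

If $b$ is not generic, (2.1) holds with the increments and ranking of any chamber whose closure contains $b$.

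**Definition 2.2 (Arches).** A *word* is a nonempty sequence $i_1\cdots i_m$ of distinct vertices. Its *heights* are $h_0=0$ and $h_t=b_{i_1}+\dots+b_{i_t}$. It is an *arch* if $h_t>\max(h_0,h_m)$ for $0<t<m$. For $0<t<m$, the *gap* between $i_t$ and $i_{t+1}$ has height $h_t$.

Cutting an arch at its lowest gap leaves two arches. Each cyclic order of $V$ has exactly one rotation that is an arch, namely the one starting at its lowest point. So there are $(n-1)!$ arches on $V$.

**Definition 2.3 (The splitting procedure).** An arch with $m$ letters has $m$ *slots*: one *entry* slot and its $m-1$ gaps. Place distinct numbers, called *tokens*, in the slots. If $m=1$, the letter receives the entry token. Otherwise cut at the lowest gap, and compare the token there with the entry token. The larger becomes the entry token of the left arch, and the smaller that of the right arch. Continue in both arches.

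As an illustration, take four vertices with supplies $3,-1,2,-4$, in this order, and entry token 2.

| supplies | 3 | | −1 | | 2 | | −4 |
|---|---|---|---|---|---|---|---|
| gap heights | | 3 | | 2 | | 4 | |
| gap tokens | | 1 | | 4 | | 3 | |
| token received | 4 | | 1 | | 3 | | 2 |

The first cut is in the middle. It sends token 4 to the left and token 2 to the right. For the resulting ranking, the right side of (2.1) is $G_1+5G_2+3G_3$.

We can now state the main results.

**Theorem 2.4.** *Let $b$ be generic.*

*(i) The increments $G_k$ are independent, $G_k\sim\exp(k(n-k))$, and they are independent of $(\rho^*,\mathcal T)$.*

*(ii) Choose a uniformly random arch on $V$, and place the tokens $1,\dots,n$ in its slots uniformly at random. The ranking produced by the splitting procedure has the law of $\rho^*$.*

*(iii) Given $\rho^*$, the tree $\mathcal T$ is uniform among the spanning trees that descend along $\rho^*$.*

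By (2.1), one can therefore sample $W(b)$ exactly without generating the edge lengths or solving a linear program.

**Theorem 2.5.** *Formula (1.2) holds for every supply vector $b$.*

The next theorem describes the edges of the optimal flow. For generic $b$ and $S\ne\emptyset,V$, arrange $S$ in a uniformly random cyclic order. Let $J(S)$ be the number of starting points from which all $|S|$ partial sums have the sign of $b(S)$. For $j,l\ge1$ with $j+l\le n$, sample $j+l$ of the numbers $U_1,\dots,U_n$ without replacement. Let $\Delta_{j,l}$ be the difference between the $j$th and $(j+1)$th largest numbers in the sample. Its law is given by Theorem 2.4(i).

**Theorem 2.6.** *Let $b$ be generic, $b(S)>0$ and $|S|=k$. For every measurable $f\ge0$,*

$$\mathbb E\big[f(c_e);\ \mathcal T\text{ has an edge }e\text{ separating }S\text{ from }S^c\big]=\frac{n^2}{k(n-k)\binom nk}\;\mathbb E\left[\binom{J+J'}{J}^{-1}f(\Delta_{J,J'})\right],$$

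*where $J=J(S)$, $J'=J(S^c)$ and the family $(\Delta_{j,l})$ are taken to be independent.*

**Theorem 2.7.** *(i) For every supply vector, $\operatorname{Var}W(b)\le K\|b\|_\infty^2(\log n)/n$.*

*(ii) Fix $\delta>0$ and suppose that*

$$\|b\|_\infty\le1,\qquad \sum_i|b_i|\ge\delta n.\tag{2.2}$$

*Then $\delta^2/(16n)\le\operatorname{Var}W(b)\le K_\delta/n$. Along any sequence of such supply vectors with $n\to\infty$,*

$$\frac{W(b)-\mathbb EW(b)}{\sqrt{\operatorname{Var}W(b)}}\ \Longrightarrow\ \mathcal N(0,1).$$

Before proving the theorems, we draw two consequences.

**Corollary 2.8.** *Consider supply vectors with $n\to\infty$ and $\frac1n\sum_i b_i^2$ bounded, whose empirical distributions converge weakly to $\mu$. If $X_1,X_2,\dots$ are i.i.d. with law $\mu$, then*

$$W(b)\ \longrightarrow\ \frac12\sum_{k\ge1}\frac{\mathbb E|X_1+\dots+X_k|}{k^2}\qquad\text{in }L^1.$$

*In particular, for even $n$, the least cost of matching a fixed half of the vertices to the other half in the shortest-path metric tends to $\pi/4+\frac12\log2=1.1319\ldots$*

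*Proof.* Rescale so that $\frac1n\sum b_i^2\le1$. The terms of (1.2) are symmetric under $k\mapsto n-k$. For $k\le n/2$ the $k$th term is at most $k^{-3/2}$, because $\mathbb E\,b(S_k)^2\le k$. For fixed $k$, weak convergence and the same moment bound give $\mathbb E|b(S_k)|\to\mathbb E|X_1+\dots+X_k|$. Dominated convergence now gives the limit of the mean.

Obtain $b'$ by truncating the entries of $b$ at $\pm L$ and then centering, and put $b''=b-b'$. Then $\mathbb E|b''(S_k)|\le\min(2k/L,\sqrt k)$. By (1.2), $\mathbb EW(b'')\to0$ as $L\to\infty$, uniformly in $n$. Since $W$ is a norm, $|W(b)-W(b')|\le W(b'')$. Theorem 2.7(i), applied to $b'$, gives convergence in $L^1$.

The matching problem is the case $b_i=\pm1$. For simple random walk, $a_k=\mathbb E|X_1+\dots+X_k|$ is the expected number of visits to 0 before time $k$. So $\sum_k a_kt^k=t/\big((1-t)\sqrt{1-t^2}\big)$. Dividing by $t$ and integrating, twice, gives

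$$\sum_{k\ge1}\frac{a_k}{k^2}=\int_0^1\left(\sqrt{\frac{1+t}{1-t}}-1\right)\frac{dt}t=\frac\pi2+\log2.\qquad∎$$

**Remark 2.9.** If a fraction $p$ of the vertices supply $1-p$ each and the rest demand $p$ each, the limit is $\sum_k g_k(p)/(2k^2)$, where $g_k(p)=\mathbb E|\mathrm{Bin}(k,p)-kp|\le\sqrt k$. De Moivre's formula [8] reads $g_k(p)=2m\binom kmp^m(1-p)^{k-m+1}$ with $m=\lfloor kp\rfloor+1$. Hence $|g_k'/g_k|\le1/(p(1-p))$, and $g_k'$ jumps upward exactly when $kp$ is an integer. One-sided derivatives may thus be taken term by term. The limiting cost has a corner at every rational $p\in(0,1)$ and is differentiable at every irrational one.

The parametric, or shadow vertex, dual simplex method maintains the optimal tree while $b$ moves along a segment. As usual, the two directions of an edge count as different variables. Polynomial bounds for shadow vertex methods on totally unimodular programs are given in [4]. Here the expected count is explicit.

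**Corollary 2.10.** *Let $b^0,b^1$ be generic, and suppose that the segment between them meets the hyperplanes $b(S)=0$ one at a time. The expected number of pivots is*

$$\sum_{S:\ b^0(S)>0>b^1(S)}\frac{n^2}{2|S|(n-|S|)\binom n{|S|}}\ \le\ \frac n2H_{n-1}.$$

*Proof.* Suppose $b(S)$ turns from positive to negative. If no edge of $\mathcal T$ separates $S$ from $S^c$, the orientation of $\mathcal T$ is unchanged and it stays optimal. Otherwise remove that edge. Lower all potentials in $S$ together until $u_j-u_i=c_{ij}$ for some $i\in S$, $j\notin S$, and insert the arc $j\to i$. This single pivot restores the optimality criterion.

Just before the crossing, $b(S)$ is smaller than $|b(A)|$ for every $A\neq\emptyset,S,S^c,V$. So $S$ cannot be partitioned into several sets of positive sum, nor $S^c$ into several of negative sum. Lemma 4.2 below gives $J=J'=1$, and Theorem 2.6 gives the probability of a pivot. The sum over all unordered pairs $\{S,S^c\}$ is $\sum_k n^2/(4k(n-k))=nH_{n-1}/2$. ∎

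When $b^0$ has a single source, the initial tree is a shortest-path tree. From there, any fixed supply vector is solved with at most $nH_{n-1}/2$ expected pivots.

## 3. A SKETCH OF THE PROOFS

1. We use the potentials as coordinates. Every pair consisting of a ranking and a descending tree turns out to have probability $1/(n-1)!^2$. This proves parts (i) and (iii) of Theorem 2.4.
2. The law of $\rho^*$ is therefore proportional to $N_b(\rho)$. We show that generating functions of arches solve the recursion for rooted trees. This proves Theorem 2.4(ii) and Theorem 2.6.
3. The function $\mathbb EW$ is linear on each chamber. Its change of slope across $b(S)=0$ is computed from two smaller problems, on $S$ and on $S^c$. By the first step, the change depends only on $|S|$. This forces (1.2).
4. Theorem 2.6 shows that flows are small and that most edges of $\mathcal T$ cut off few vertices. As a result, adding a small quadratic term to the cost barely moves the optimal flow. The modified cost is smooth enough for a second order Poincaré inequality, and Theorem 2.7 follows.

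## 4. SOME COMBINATORIAL PROPERTIES OF TREES AND ARCHES

Fix a generic $b$. Call a nonempty set $S$ *positive* if $b(S)>0$ or $S=V$, and *negative* otherwise. A word has the sign of its set of letters. A disjoint union of positive sets is positive, and a disjoint union of negative sets is negative.

**Lemma 4.1.** *Cutting at the lowest gap is a bijection from arches with at least two letters to pairs consisting of a positive arch (on the left) and a negative arch (on the right) with disjoint letters.*

*Proof.* The gaps have distinct heights because $b$ is generic. The lowest gap lies above both ends and below all other gaps. So the left part is a positive arch and the right part is a negative arch. Conversely, when two such arches are concatenated, the junction lies above both ends and below all other gaps. ∎

**Lemma 4.2.** *Let $S\neq\emptyset,V$ and $|S|=k$. The number of sequences of $j$ arches, each with the sign of $S$, whose letters partition $S$ is*

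$$j\,(k-1)!\;\mathbb P(J(S)=j).$$

*Moreover $J(S)\ge|b(S)|/\|b\|_\infty$.*

*Proof.* Reversing words and negating $b$ exchanges positive and negative arches on proper subsets of $V$. So assume $b(S)>0$. Call a word on $S$ *good* if $h_1,\dots,h_k>0$. Every cyclic order has a good rotation: start at the lowest of $h_0,\dots,h_{k-1}$.

In a good word, call $s\in\{0,\dots,k-1\}$ a *base* if $h_s<h_t$ for all $s<t\le k$. The rotation starting at position $s$ is good exactly when $s$ is a base. Cutting at the bases factors the word into positive arches. Conversely, a concatenation of positive arches is good, and its bases are the starting positions of the factors. Sequences of $j$ positive arches thus correspond to cyclic orders with $j$ good rotations, one of which is marked. This proves the formula.

The sum of a positive arch is at most the supply of its first letter. Hence $b(S)\le J(S)\|b\|_\infty$. ∎

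Now fix a ranking $\rho$, and write $w\succ v$ when $\rho(w)>\rho(v)$. We work in the commutative ring $\mathbb Q[z_1,\dots,z_n]/(z_1^2,\dots,z_n^2)$, with $z_S=\prod_{i\in S}z_i$. An element $F$ with no constant term splits as $F^++F^-$, according to the signs of the sets in its monomials.

**Definition 4.3 (Consistent trees and loaded arches).** A rooted tree on a subset of $V$ is *consistent* if the following holds for every nonroot vertex $w$: the set formed by $w$ and its descendants is positive if and only if $w$ is ranked above its parent. An arch with tokens in its slots is *loaded* if the splitting procedure gives each letter $i$ the token $\rho(i)$.

Let $R_v$ be the sum of $z_S$ over consistent trees with root $v$, where $S$ is the vertex set. Let $A_v$ be the sum of $z_S$ over loaded arches with entry token $\rho(v)$, where $S$ is the set of letters. Put

$$P_v=\Big(1-\sum_{w\succ v}A_w^+\Big)^{-1},\qquad Q_v=\Big(1-\sum_{w\prec v}A_w^-\Big)^{-1}.$$

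These inverses are finite geometric series. The following identity is the main combinatorial step.

**Lemma 4.4.** *For every $v$, we have $R_v^+=P_vA_v^+$ and $R_v^-=Q_vA_v^-$.*

*Proof.* Removing the root of a consistent tree gives

$$R_v=z_v\prod_{w\succ v}(1+R_w^+)\prod_{w\prec v}(1+R_w^-).\tag{4.1}$$

By induction on the degree, this system has only one solution.

By Lemma 4.1, a loaded arch with at least two letters splits into a positive loaded arch and a negative loaded arch. The positive one has the larger entry token. Either of the two entry tokens may be the entry token of the whole arch, and the other then sits at the junction. Therefore

$$A_v=z_v+A_v^+\sum_{w\prec v}A_w^-+A_v^-\sum_{w\succ v}A_w^+ .$$

Since $A_v=A_v^++A_v^-$, this says $z_v=A_v^+Q_v^{-1}+A_v^-P_v^{-1}$. Multiplying by $P_vQ_v$, we obtain

$$\tilde R_v:=z_vP_vQ_v=P_vA_v^++Q_vA_v^- .$$

The first summand contains only positive monomials and the second only negative ones. So $\tilde R_v^+=P_vA_v^+$ and $\tilde R_v^-=Q_vA_v^-$.

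It remains to check that $\tilde R$ solves (4.1). Let $v'$ be ranked immediately below $v$. Then

$$P_{v'}^{-1}=P_v^{-1}-A_v^+=P_v^{-1}(1-\tilde R_v^+).$$

Every monomial of $\tilde R_v^+$ contains $z_v$, so its square vanishes and $P_{v'}=P_v(1+\tilde R_v^+)$. At the highest ranked vertex $P_v=1$. Hence $P_v=\prod_{w\succ v}(1+\tilde R_w^+)$ for all $v$. In the same way $Q_v=\prod_{w\prec v}(1+\tilde R_w^-)$. Thus $\tilde R$ solves (4.1), and $\tilde R=R$. ∎

**Corollary 4.5.** *For every $v$, the number of loaded arches on $V$ with entry token $\rho(v)$ is $N_b(\rho)$.*

*Proof.* A spanning tree, rooted anywhere, is consistent if and only if it descends along $\rho$. So $N_b(\rho)$ is the coefficient of $z_V$ in $R_v^+=P_vA_v^+$. Since $b(V)=0$, the set $V$ is not a disjoint union of two or more positive sets. Only the constant term of $P_v$ contributes. ∎

## 5. PROOFS OF THEOREMS 2.4, 2.5 AND 2.6

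**Step 1: The increments.** We regard potentials modulo constants, with Lebesgue measure $du$ in the coordinates $u_i-u_n$, $i<n$. The differences of $u$ along the edges of any spanning tree form another coordinate system, with Jacobian $\pm1$.

**Lemma 5.1.** *Let $b$ be generic and $T$ a spanning tree. Then*

$$\mathbb P(\mathcal T=T,\ u\in du)=\mathbf 1\{u_i>u_j\text{ on all arcs }i\to j\text{ of }T\}\,\exp\Big(-\sum_{i<j}|u_i-u_j|\Big)\,du .$$

*Given $(\mathcal T,u)$, the slacks $c_{ij}-|u_i-u_j|$ of the edges outside $\mathcal T$ are i.i.d. $\exp(1)$.*

*Proof.* Change variables from the lengths of the edges of $T$ to $u$. An arc $i\to j$ of $T$ contributes the density $e^{-(u_i-u_j)}\mathbf 1\{u_i>u_j\}$. The tree is optimal exactly when every other edge has $c_{ij}\ge|u_i-u_j|$. These events are independent and have probabilities $e^{-|u_i-u_j|}$. The last assertion is the memoryless property. ∎

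On the region where $u$ has a given ranking, use its increments $g_k>0$ as coordinates. The Jacobian is again $\pm1$, and

$$\sum_{i<j}|u_i-u_j|=\sum_{k=1}^{n-1}k(n-k)g_k .$$

So for each pair $(\rho,T)$ in which $T$ descends along $\rho$, the density of the increments on the event $(\rho^*,\mathcal T)=(\rho,T)$ is $\prod_ke^{-k(n-k)g_k}$. Its integral is $1/(n-1)!^2$. This proves parts (i) and (iii) of Theorem 2.4. It also shows that

$$\mathbb P(\rho^*=\rho)=\frac{N_b(\rho)}{(n-1)!^2},\qquad\text{and hence}\qquad\sum_\rho N_b(\rho)=(n-1)!^2\tag{5.1}$$

for every generic $b$. The second identity holds trivially on a single vertex as well.

**Step 2: The ranking.** There are $(n-1)!\,n!$ ways to choose an arch on $V$ and place the tokens. Summing Corollary 4.5 over $v$ shows that $nN_b(\rho)$ of them produce $\rho$. The ratio agrees with (5.1). This completes the proof of Theorem 2.4. ∎

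**Step 3: The edges.** Fix $S$ with $b(S)>0$ and $|S|=k$, and fix ranks $p>q$. We count pairs $(\rho,T)$ in which $T$ descends along $\rho$ and has an edge separating $S$ from $S^c$ that runs from rank $p$ to rank $q$.

Given $\rho$, let $v$ and $w$ be the vertices of ranks $p$ and $q$. Deleting the edge leaves a consistent tree on $S$ rooted at $v$ and a consistent tree on $S^c$ rooted at $w$. Any two such trees can occur. By Lemma 4.4, the number of choices is

$$[z_S]\,(P_vA_v^+)\cdot[z_{S^c}]\,(Q_wA_w^-).$$

The first factor counts sequences of positive loaded arches that partition $S$, in which the last has entry token $p$ and the others have larger entry tokens. The second counts sequences of negative loaded arches that partition $S^c$, in which the last has entry token $q$ and the others have smaller ones.

Fix two such sequences of arches without tokens, of lengths $j$ and $l$. Every placement of $1,\dots,n$ in their $n$ slots makes them loaded for exactly one $\rho$. So summing over $\rho$ leaves only the conditions on the entry tokens. Let $\pi_{j,l}(p,q)$ be the probability that $p$ and $q$ are the $j$th and $(j+1)$th largest elements of a uniform $(j+l)$-subset of $\{1,\dots,n\}$. The number of placements that meet the conditions is

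$$n!\,\frac{(j-1)!\,(l-1)!}{(j+l)!}\,\pi_{j,l}(p,q).$$

By Lemma 4.2, the total count is

$$n!\,(k-1)!\,(n-k-1)!\;\mathbb E\left[\binom{J+J'}{J}^{-1}\pi_{J,J'}(p,q)\right].$$

Each pair $(\rho,T)$ has probability $1/(n-1)!^2$. The edge has length $U_p-U_q$, and the increments are independent of $(\rho^*,\mathcal T)$. Multiply the count by $\mathbb Ef(U_p-U_q)/(n-1)!^2$ and sum over $p>q$. This gives Theorem 2.6. ∎

**Step 4: The mean.** Put

$$\gamma_k=\binom nk\frac{(k-1)!^2\,(n-k-1)!^2}{(n-1)!^2}=\binom nk^{-1}\Big(\frac1k+\frac1{n-k}\Big)^2 .$$

**Lemma 5.2.** *Let $b^\circ$ be a supply vector whose only nonempty proper subsets of sum zero are $S$ and $S^c$. Let $d$ be a supply vector with $d(S)=1$. For all sufficiently small $t>0$,*

$$\mathbb E\big[W(b^\circ+td)+W(b^\circ-td)-2W(b^\circ)\big]=t\,\gamma_{|S|}.$$

*Proof.* The function $W$ is the support function of the dual polytope in (1.1), and it is linear on each closed chamber. So for $t$ below a nonrandom threshold, the bracket equals $t\omega$. Here $\omega$ is the maximum minus the minimum of $d\cdot u$ over the optimal dual vectors for $b^\circ$.

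The restrictions of $b^\circ$ to $S$ and to $S^c$ are generic supply vectors. Let $T'$ and $T''$ be spanning trees of these two sets, oriented by their flows. Fix one vertex in each set. Let $u^s$ take the value $s$ at the fixed vertex of $S$ and the value 0 at that of $S^c$, and satisfy $u^s_i-u^s_j=c_{ij}$ on all arcs of $T'\cup T''$. Let $I(T',T'')$ be the interval of those $s$ for which $u^s$ is dual feasible.

If this interval is nonempty, the flow on $T'\cup T''$ is optimal. The optimal dual vectors are then exactly the $u^s$ with $s\in I(T',T'')$, so $\omega=|I(T',T'')|$. Almost surely this occurs for at most one pair, since the flows of different pairs have different costs.

Suppose instead that all the intervals are empty. Take an optimal flow whose support is a forest. Its components have sum zero, and they cannot be $S$ and $S^c$. So the forest is a spanning tree and $\omega=0$. In both cases,

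$$\omega=\sum_{T',T''}|I(T',T'')|.$$

Now $\mathbb E|I(T',T'')|=\int\mathbb P(u^s\text{ is feasible})\,ds$. Change variables from $s$ and the lengths on $T'\cup T''$ to $u$. As in Lemma 5.1, we obtain the integral of $\exp(-\sum_{i<j}|u_i-u_j|)$ over the region where both trees descend. Each ranking in that region contributes $1/(n-1)!^2$.

With $k=|S|$, a ranking of $V$ consists of a ranking of $S$, a ranking of $S^c$ and one of $\binom nk$ interleavings. Summing over $T',T''$ and applying (5.1) to $S$ and to $S^c$ gives $\mathbb E\,\omega=\gamma_k$. ∎

The right side of (1.2) is $F(b)=\frac14\sum_{S\ne\emptyset,V}\gamma_{|S|}|b(S)|$. Its second difference at $b^\circ$ is also $t\gamma_{|S|}$, with $S$ and $S^c$ each contributing half. The continuous function $\mathbb EW-F$ is linear on each chamber. By Lemma 5.2, it is given by the same linear form on any two chambers that share a facet. It is therefore linear on the whole space. It is also even, so it vanishes. This proves Theorem 2.5. ∎

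## 6. THE CENTRAL LIMIT THEOREM

This section proves Theorem 2.7. For fixed $n$, the map $b\mapsto W(b)$ is continuous into $L^2$. We may therefore assume that $b$ is generic, replacing $\delta$ by $\delta/2$ in the upper bound and the limit theorem. By scaling, we may also assume $\|b\|_\infty\le1$. Let $x$ be the optimal flow. For $e\in\mathcal T$, let $s(e)$ be the size of the smaller side of $\mathcal T-e$.

### 6.1. The Variance

**Lemma 6.1.** *For $1\le k\le n/2$,*

$$\mathbb E\sum_{e\in\mathcal T:\ s(e)=k}(1+n^2c_e^2)\,x_e^2\ \le\ \frac{Kn}k .$$

*Under (2.2), the right side can be replaced by $K_\delta\,nk^{-3/2}$. Also, $\mathbb P(\max_e|x_e|>y)\le n^22^{-y}$ for $y>0$.*

*Proof.* We first show that $\mathbb E(n\Delta_{j,l})^2\le16$. Given the two ranks $p>q$, Theorem 2.4(i) and Minkowski's inequality bound the $L^2$ norm of $n(U_p-U_q)$ by

$$\sqrt2\,\sum_{r=q}^{p-1}\Big(\frac1r+\frac1{n-r}\Big).$$

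Given $p$, the rank $q$ is the maximum of a uniform $l$-subset of $\{1,\dots,p-1\}$. So it stochastically dominates a uniform element of that set, and

$$\mathbb E\bigg[\Big(\sum_{r=q}^{p-1}\frac1r\Big)^2\,\Big|\,p\bigg]\le\frac1{p-1}\sum_{r,r'<p}\frac1{\max(r,r')}\le2 .$$

The sum of the terms $1/(n-r)$ is treated symmetrically, and the claim follows.

Next, $\binom{J+J'}J\ge2^{\min(J,J')}\ge2^{|b(S)|}$ by Lemma 4.2. For each $k$-set, apply Theorem 2.6 to the set or to its complement, whichever is positive. The expectation in the lemma is then at most

$$17\cdot\frac{2n}k\;\mathbb E\big[b(S_k)^2\,2^{-|b(S_k)|}\big].\tag{6.1}$$

This gives the first bound. Similarly, the expected number of edges with $|x_e|>y$ is at most $\sum_{k\le n/2}(2n/k)2^{-y}\le n^22^{-y}$.

Under (2.2), at least $\delta n/4$ entries of $b$ are $\ge\delta/4$, and at least $\delta n/4$ are $\le-\delta/4$. Generate $S_k$ by choosing $k$ disjoint pairs at random and then taking one vertex from each pair by a fair coin. Count the pairs that have one entry of each of these two kinds. The count has mean at least $\delta^2k/8$. Its variance is $O(k)$, since the covariances are $O(1/n)$. So it is at least $\delta^2k/16$, except with probability at most $K_\delta/k$.

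Erdős's form of the Littlewood–Offord lemma [10] says that a sum of $m$ terms $\pm a_i$ with independent fair signs and $|a_i|\ge a$ falls in a given interval of length $a$ with probability $O(m^{-1/2})$. Hence $b(S_k)$ falls in any unit interval with probability at most $K_\delta/\sqrt k$. Inserting this in (6.1) gives the second bound. ∎

**Lemma 6.2.** *Every Lipschitz function $f$ of the edge lengths satisfies $\operatorname{Var}f\le11\sum_e\mathbb E(c_e\,\partial_ef)^2$.*

*Proof.* By the Efron–Stein inequality, it suffices to treat one variable. Integration by parts and the Cauchy–Schwarz inequality give the Hardy inequalities

$$\int_0^1(f(t)-f(1))^2dt\le4\int_0^1t^2f'(t)^2dt,\qquad\int_1^\infty(f(t)-f(1))^2e^{-t}dt\le4\int_1^\infty f'(t)^2e^{-t}dt .$$

Since $4/11\le e^{-t}\le1$ on $[0,1]$, they imply $\mathbb E(f(c)-f(1))^2\le11\,\mathbb E(cf'(c))^2$. ∎

Almost everywhere $\partial_eW=|x_e|$. Lemmas 6.1 and 6.2 therefore give both upper bounds in Theorem 2.7.

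For the lower bound, let $B_k=b(\{i:\rho^*(i)>k\})$. Conditioning on $\rho^*$ in (2.1) gives

$$\operatorname{Var}W\ \ge\ \mathbb E\sum_{k=1}^{n-1}\Big(\frac{B_k}{k(n-k)}\Big)^2\ \ge\ \frac{(\mathbb EW)^2}{n-1}.$$

By continuity, $\operatorname{Var}W\ge(\mathbb EW)^2/(n-1)$ for all $b$. Under (2.2), the first term of (1.2) shows that $\mathbb EW\ge\delta/4$.

### 6.2. A Smooth Approximation

Assume (2.2), and let $n$ be large. The notation $\tilde O$ hides powers of $\log n$ and constants depending on $\delta$. Put

$$\ell_e=nc_e,\qquad Y=nW,\qquad M=(\log n)^2,\qquad\varepsilon=n^{-1/4}.$$

Choose a smooth $\psi$ that equals the identity on $[0,M]$ and is constant on $[2M,\infty)$, with $0\le\psi'\le1$ and $|\psi''|\le K$.

Let $\mathcal P$ be the closed convex set of vectors $y$ such that $y_e\ge|x'_e|$ for all $e$, for some flow $x'$ with supply $b$. Define

$$g(a)=\min_{y\in\mathcal P}\Big(a\cdot y+\frac\varepsilon2\|y\|^2\Big),\qquad\tilde Y=g\big((\psi(\ell_e))_e\big).$$

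The minimizer is the projection of $-a/\varepsilon$ onto $\mathcal P$, and it equals $\nabla g(a)$. So $\nabla g$ is $\varepsilon^{-1}$-Lipschitz. At $a=(\psi(\ell_e))_e$, the minimizer has the form $(|\tilde x_e|)_e$ for a flow $\tilde x$ with supply $b$.

Let $\Omega$ be the event that $n(U_n-U_1)\le M/2$ and $\max_e|x_e|\le M$. Theorem 2.4(i) gives $\mathbb E\exp(n(U_n-U_1)/4)\le\exp(H_{n-1})\le3n$. Together with Lemma 6.1, this shows that $\mathbb P(\Omega^c)$ decays faster than any power of $n$. Each fixed moment of $\|x\|$, $\|\tilde x\|$ and $\max_e\ell_e$ grows at most polynomially. So $\Omega^c$ contributes $o(1)$ to the expectations below.

**Lemma 6.3.** *On $\Omega$ we have $\|\tilde x\|\le\|x\|$. Moreover $\mathbb E\big[\|x-\tilde x\|^2;\Omega\big]=\tilde O(n^{1-1/60})$.*

*Proof.* Work on $\Omega$. For $e=ij$ put $r_e=\psi(\ell_e)-n|u_i-u_j|$. Then $r_e\ge0$, with equality on $\mathcal T$. Every flow $x'$ with supply $b$ satisfies $\sum_{e=ij}|u_i-u_j||x'_e|\ge b\cdot u$, with equality for $x'=x$. Comparing $\tilde x$ with $x$ in the definition of $g$ gives

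$$\sum_er_e|\tilde x_e|+\frac\varepsilon2\|\tilde x\|^2\le\frac\varepsilon2\|x\|^2.\tag{6.2}$$

This proves the first claim.

We next bound $m=\sum_{e\notin\mathcal T}|\tilde x_e|$. Let $\eta=\varepsilon^{2/3}$, and let $N$ be the number of edges $e=ij$ outside $\mathcal T$ with $\ell_e-n|u_i-u_j|\le\eta$. Lemma 5.1 gives $\mathbb EN\le\eta n$. An edge outside $\mathcal T$ with $r_e\le\eta$ has $\psi(\ell_e)<M$. So $\psi(\ell_e)=\ell_e$, and the edge is counted by $N$. By (6.2),

$$m\le\frac{\varepsilon\|x\|^2}{2\eta}+\sqrt N\,\|x\| .$$

Lemma 6.1 gives $\mathbb E\|x\|^2\le K_\delta n$. Hence $\mathbb E[m;\Omega]\le K_\delta\,n\varepsilon^{1/3}=K_\delta\,n^{1-1/12}$.

Let $L=n^{1/15}$. If $e\in\mathcal T$ and $s(e)\le L$, let $S_e$ be the smaller side of $\mathcal T-e$. Both flows send $b(S_e)$ out of $S_e$. So $|x_e-\tilde x_e|$ is at most the sum of $|\tilde x_f|$ over the edges $f\notin\mathcal T$ that leave $S_e$. The sets $S_e$ containing a given vertex are nested and distinct, so there are at most $L$ of them. Therefore

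$$\sum_{s(e)\le L}|x_e-\tilde x_e|\le2Lm .$$

Since $\|\tilde x\|\le\|x\|$ and $x$ vanishes outside $\mathcal T$,

$$\|x-\tilde x\|^2\le2\,x\cdot(x-\tilde x)\le4MLm+4\|x\|\Big(\sum_{s(e)>L}x_e^2\Big)^{1/2}.$$

The first term has expectation $\tilde O(n^{1-1/12+1/15})$ on $\Omega$. By Lemma 6.1 and the Cauchy–Schwarz inequality, the second has expectation at most $K_\delta\,nL^{-1/4}$. Both are $\tilde O(n^{1-1/60})$. ∎

Apply Lemma 6.2 to $Y-\tilde Y$. On $\Omega$, the edges of $\mathcal T$ have $\ell_e\le M$ and $\psi'(\ell_e)=1$. The other edges have $x_e=0$ and $\ell_e\psi'(\ell_e)\le2M$. Thus

$$\operatorname{Var}(Y-\tilde Y)\le11\,\mathbb E\sum_e\ell_e^2\big(|x_e|-\psi'(\ell_e)|\tilde x_e|\big)^2\le44M^2\,\mathbb E\big[\|x-\tilde x\|^2;\Omega\big]+o(1)=o(n).\tag{6.3}$$

Since $\operatorname{Var}Y\ge\delta^2n/16$, we have $\operatorname{Var}\tilde Y/\operatorname{Var}Y\to1$. It now suffices to prove asymptotic normality for $\tilde Y$.

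### 6.3. Normal Approximation

We use the following theorem of Chatterjee [5, Theorem 2.2].

**Fact 6.4.** Let $X_e=h(Z_e)$, where the $Z_e$ are finitely many independent standard Gaussians and $h$ is $C^2$ with $|h'|\le\alpha_1$ and $|h''|\le\alpha_2$. Let $g$ be $C^2$, and suppose that $g(X)$ has a finite fourth moment and variance $\sigma^2>0$. Put

$$\kappa_0=\Big(\mathbb E\sum_e|\partial_eg(X)|^4\Big)^{1/2},\qquad\kappa_1=\big(\mathbb E\|\nabla g(X)\|^4\big)^{1/4},\qquad\kappa_2=\big(\mathbb E\|\nabla^2g(X)\|_{\rm op}^4\big)^{1/4}.$$

The total variation distance between $g(X)$ and a Gaussian with the same mean and variance is at most $2\sqrt5\,(\alpha_1\alpha_2\kappa_0+\alpha_1^3\kappa_1\kappa_2)/\sigma^2$.

Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density, and take

$$h(z)=\psi\big(-n\log(1-\Phi(z))\big).$$

Then $h(Z_e)$ has the law of $\psi(\ell_e)$. The derivatives of $h$ vanish unless $\Phi(z)\le2M/n$. In that range the Gaussian tail estimate gives $(1+|z|)\phi(z)=\tilde O(1/n)$. Hence $\alpha_1,\alpha_2=\tilde O(1)$.

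Our $g$ need not be $C^2$, but its mollifications are, and their Hessians have norm at most $1/\varepsilon$. They converge to $g$, together with their gradients, uniformly on the bounded range of $X$. So the bound of Fact 6.4 holds for the Kolmogorov distance between $\tilde Y$ and the corresponding Gaussian, with $\kappa_2$ replaced by $n^{1/4}$.

On $\Omega$ we have $\|\tilde x\|\le\|x\|\le M\sqrt n$, so $\kappa_1=\tilde O(\sqrt n)$. On the same event,

$$\sum_e\tilde x_e^4\le8\sum_ex_e^4+8\|x-\tilde x\|^4\le8M^4n+32M^2n\,\|x-\tilde x\|^2 .$$

By Lemma 6.3, $\kappa_0=\tilde O(n^{1-1/120})$. Since $\operatorname{Var}\tilde Y$ is of order $n$, the Kolmogorov distance is $\tilde O(n^{-1/120})$. Together with (6.3), this completes the proof of Theorem 2.7. ∎

## 7. CONCLUDING REMARKS

The increment law of [18] holds for the potentials of every generic transshipment problem on the complete graph with i.i.d. exponential lengths. The supplies affect the potentials only through their ranking, whose law is given by the splitting procedure. Lemma 5.1 gives the same law for $(\mathcal T,u)$ if $c_{ij}$ and $c_{ji}$ are independent, since only the arc from the higher potential to the lower one imposes a constraint. So $W(b)$ has the same law on the complete directed graph.

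Our results allow mass to pass through intermediate vertices. They do not cover the bipartite transportation problem with exponential costs and general marginals, and they do not contain Parisi's formula. In the bipartite problem the rate of the $k$th increment depends on how rows and columns are interleaved, so the descending pairs no longer have equal probability.

Under the hypotheses of Corollary 2.8 and (2.2), we have not determined whether $n\operatorname{Var}W(b)$ converges. It would be interesting to find a series for its limit like the one for the mean.
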